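\documentclass{article}
\usepackage{amssymb,amsmath,natbib,amsthm}
\bibpunct{(}{)}{;}{a}{,}{,}

\title{A Direct Proof of the Convex Relaxation of Set-Cover Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\supp}{{\rm Supp}}
\newcommand{\Fc}{\widetilde{F}}
\newcommand{\Fl}{F_-}
\newcommand{\Tc}{\widetilde{\Theta}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Obozinski and Bach which identifies the latent group Lasso as the tightest convex relaxation of a weighted set-cover penalty combined with an $\ell_p$-norm. The proof uses Jensen's inequality once and H\"older's inequality once. It needs no Fenchel conjugate, no polyhedron, no combinatorial envelope and no fractional cover. It applies to all $p\in(1,\infty]$ and to set-functions that may be non-monotone or take infinite values, and it also yields the dual norm.
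\end{abstract}

\section{Introduction}

A common prior in \emph{structured sparsity} is that the support of a parameter vector can be covered by a few groups from a given collection. Two penalties express this prior. The \emph{block-coding} penalty of \citet{huang} is combinatorial, and charges the price of the cheapest cover of the support. The \emph{latent group Lasso} \citep{jacob,ojv} is a norm, and charges the price of the cheapest way to write the vector as a sum of pieces supported on the groups. The theorem of \citet[Section~3]{ob} gives the exact relation between them: the norm is the convex envelope of the set-cover penalty, once the latter is suitably combined with an $\ell_p$-norm.

The original proof rests on four steps. A Fenchel biconjugate computation gives the relaxation of any set-function in terms of a dual norm. This norm is shown, through a \emph{canonical polyhedron}, to depend only on the \emph{lower combinatorial envelope} of the set-function. A duality lemma puts the norm in latent form. The latent form for $p=\infty$ then identifies the lower combinatorial envelope with the value of a fractional set-cover problem. The theorem follows because the integer cover lies between the fractional cover and the set-function.

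This framework is developed further by \citet{ob16} and \citet{ebc}, and the theorem is quoted by \citet{baldassarre} and \citet{ec}; we know of no other proof of the full statement. For $p=\infty$, \citet{mairal} obtain the norm as a linear programming relaxation of block-coding, and \citet{ec} compute a related envelope on the unit cube under a total unimodularity assumption.

Our objective is to show that the two penalties can be compared directly. Both ideas that we use have appeared before. The first is to cut a vector into pieces with disjoint supports along a cover. For $p=2$ and unit weights, \citet[proof of Lemma~3.3]{rao} do this and apply the Cauchy--Schwarz inequality, in order to bound a Gaussian width \citep[see also][Lemma~3.5]{rao13}. This is the closest earlier argument, and inequality~\eqref{eq:holder} below is its weighted $\ell_p$ version. The second is the classical averaging argument for convex hulls of functions \citep[Section~5]{rock}, which also underlies atomic norms \citep{chandra} and the description of the latent unit ball as a convex hull of disks \citep{ojv}. Our contribution is the observation that these two steps already prove the whole theorem.

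Section~\ref{sec:def} defines the penalties and Section~\ref{sec:main} contains the complete proof. Section~\ref{sec:other}, on which the theorem does not depend, recovers in the same way the companion relaxation results of \citet{ob}.

\paragraph{Notations.}
Let $V=\{1,\dots,d\}$. For $w\in\RR^d$ and $A\subset V$, we set $\supp(w)=\{i\mid w_i\neq0\}$, and $w_A\in\RR^d$ is obtained from $w$ by setting to zero the entries outside $A$. The indicator vector of $A$ is $1_A$. A superscript, as in $v^A$, is only a label. We fix $p\in(1,\infty]$, which is the range considered by \citet{ob}, and $q\in[1,\infty)$ with $\frac1p+\frac1q=1$. The \emph{convex envelope}, or tightest convex relaxation, of a function is the largest convex function below it.

\section{Set-cover penalties and the latent group Lasso}
\label{sec:def}

We keep the assumptions of \citet{ob}. The set-function $F:2^V\to[0,\infty]$ vanishes at $\varnothing$ and only there, and the collection
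$$\D=\{A\subset V\mid A\neq\varnothing,\ F(A)<\infty\}$$
covers $V$. Nothing else is required of $F$. The empty set and the sets of infinite cost are of no use in a cover or in a decomposition, so we index all sums by $\D$.

\paragraph{Set-cover penalty.}
The \emph{weighted set-cover} of $B\subset V$ and the associated penalty are
$$\Fc(B)=\min\Big\{\sum_{A\in\CC}F(A)\ \Big|\ \CC\subset\D,\ B\subset\bigcup_{A\in\CC}A\Big\},
\qquad \Tc(w)=\Fc(\supp(w))^{1/q}\,\|w\|_p .$$

\paragraph{Latent group Lasso.}
A \emph{decomposition} of $w$ is a family $(v^A)_{A\in\D}$ of vectors with $\supp(v^A)\subset A$ and $\sum_{A\in\D}v^A=w$. Decompositions exist because $\D$ covers $V$. The latent group Lasso is
\begin{equation}
\label{eq:lgl}
\Omega_p(w)=\min\Big\{\sum_{A\in\D}F(A)^{1/q}\,\|v^A\|_p\ \Big|\ (v^A)_{A\in\D}\text{ is a decomposition of }w\Big\}.
\end{equation}
The minimum is attained, as the cost is continuous and coercive and the constraints are affine. Scaling and adding decompositions shows that $\Omega_p$ is absolutely homogeneous and subadditive, and the triangle inequality gives $\Omega_p(w)\geq\min_{A\in\D}F(A)^{1/q}\,\|w\|_p$. Hence $\Omega_p$ is a norm.

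\section{Convex relaxation of set-cover penalties}
\label{sec:main}

We show that a convex function lies below either penalty exactly when it satisfies the obvious bound on each single group.

\begin{proposition}[Convex lower bounds]
\label{prop:main}
For a convex function $g:\RR^d\to\RR\cup\{+\infty\}$, the following are equivalent:
\begin{itemize}
\item[(a)] $g(v)\leq F(A)^{1/q}\,\|v\|_p$ whenever $A\in\D$ and $\supp(v)\subset A$;
\item[(b)] $g\leq\Omega_p$;
\item[(c)] $g\leq\Tc$.
\end{itemize}
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b). Let $m=|\D|$ and let $(v^A)$ be an optimal decomposition of $w$. Since $w$ is the average of the $m$ vectors $mv^A$, Jensen's inequality gives
$$g(w)\leq\frac1m\sum_{A\in\D}g(mv^A)\leq\sum_{A\in\D}F(A)^{1/q}\,\|v^A\|_p=\Omega_p(w).$$

(b)$\Rightarrow$(c). Let $\CC$ be a cheapest cover of $\supp(w)$. Assign each index of $\supp(w)$ to one set of $\CC$ that contains it, and let $v^A$ keep the entries of $w$ assigned to $A$, with zeros elsewhere. This is a decomposition of $w$. Its pieces have disjoint supports, so the vector $(\|v^A\|_p)_{A\in\CC}$ has $\ell_p$-norm $\|w\|_p$, including when $p=\infty$. H\"older's inequality gives
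\begin{equation}
\label{eq:holder}
\Omega_p(w)\leq\sum_{A\in\CC}F(A)^{1/q}\,\|v^A\|_p\leq\Big(\sum_{A\in\CC}F(A)\Big)^{1/q}\|w\|_p=\Tc(w).
\end{equation}

(c)$\Rightarrow$(a). If $\supp(v)\subset A$, then $\{A\}$ covers $\supp(v)$, so $\Fc(\supp(v))\leq F(A)$.
\end{proof}

Applying the proposition to the norm itself and to linear functions, we obtain:

\begin{theorem}[\citealp{ob}]
\label{th:main}
The norm $\Omega_p$ is the convex envelope of $w\mapsto\Fc(\supp(w))^{1/q}\,\|w\|_p$. Its dual norm is
\begin{equation}
\label{eq:dual}
\Omega_p^*(s)=\max_{A\subset V,\,A\neq\varnothing}\frac{\|s_A\|_q}{F(A)^{1/q}} .
\end{equation}
\end{theorem}

\begin{proof}
The convex function $\Omega_p$ lies below $\Tc$ by (b)$\Rightarrow$(c), and it is the largest such function by (c)$\Rightarrow$(b).

For $t>0$, the inequality $\Omega_p^*(s)\leq t$ is condition (b) for $g(w)=s^\top w/t$. Since $\ell_q$ is dual to $\ell_p$, condition (a) for this $g$ reads $\|s_A\|_q\leq t\,F(A)^{1/q}$ for all $A\in\D$. This gives~\eqref{eq:dual}, in which the sets of infinite cost contribute $0$.
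\end{proof}

\citet{ob} first introduce $\Omega_p$ as the norm whose dual is~\eqref{eq:dual}, and derive~\eqref{eq:lgl} later. The second assertion shows that the theorem is proved here for either definition.

The decomposition used in~\eqref{eq:holder} need not be optimal: it only has to cost at most $\Tc(w)$, since tightness comes from Jensen's inequality. This is why fractional covers can be avoided, even when they determine the value of the norm, as in the following example.

\begin{example}[Pairs in a triangle]
Following \citet[Example~2]{ob}, let $d=3$ and let $\D$ consist of the three pairs, each of cost $1$. Take $p=2$ and $w=1_V$. The decomposition $v^A=\frac12 1_A$ costs $3/\sqrt2$. It is optimal, because $s=1_V/\sqrt2$ satisfies $\Omega_2^*(s)=1$ and $s^\top w=3/\sqrt2$. The proof instead uses a splitting such as $w=(1,1,0)+(0,0,1)$, for which~\eqref{eq:holder} reads $3/\sqrt2\leq1+\sqrt2\leq\sqrt6$. Both inequalities are strict.
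\end{example}

\section{Other penalties with the same relaxation}
\label{sec:other}

\citet{ob} also show that $\Omega_p$ is the relaxation associated with $F$ itself and with its lower combinatorial envelope, and that it relaxes an additive penalty. We deduce these statements from Proposition~\ref{prop:main}. For a set-function $G$, we write $\Theta_G(w)=G(\supp(w))^{1/q}\,\|w\|_p$.

\subsection{Fractional covers}

The fractional set-cover of $B\subset V$ is
$$\Fl(B)=\min\Big\{\sum_{A\in\D}\delta^AF(A)\ \Big|\ \delta^A\geq0,\ \sum_{A\in\D}\delta^A1_A\geq1_B\Big\},$$
so that $\Fl\leq\Fc\leq F$. \citet{ob} show that it equals the lower combinatorial envelope of $F$; we only use the formula above.

\begin{proposition}[Intermediate set-functions]
\label{prop:frac}
If $\Fl\leq G\leq F$, then $\Omega_p$ is the convex envelope of $\Theta_G$.
\end{proposition}

\begin{proof}
Let $\delta$ be an optimal fractional cover of $B=\supp(w)$. For $i\in B$, set $c_i=\sum_{A\ni i}\delta^A\geq1$ and $u_i=w_i/c_i$, and set $u_i=0$ outside $B$. Then $(\delta^Au_A)_{A\in\D}$ is a decomposition of $w$. For $p<\infty$, H\"older's inequality gives
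$$\Omega_p(w)\leq\sum_{A\in\D}\delta^AF(A)^{1/q}\,\|u_A\|_p\leq\Fl(B)^{1/q}\Big(\sum_{A\in\D}\delta^A\|u_A\|_p^p\Big)^{1/p},$$
and the last sum equals $\sum_{i\in B}c_i^{1-p}|w_i|^p\leq\|w\|_p^p$. For $p=\infty$, we use the first inequality and $\|u_A\|_\infty\leq\|w\|_\infty$. In both cases $\Omega_p\leq\Theta_{\Fl}\leq\Theta_G$.

Now let $g\leq\Theta_G$ be convex, let $\supp(v)\subset A\in\D$, and set $e=1_{A\setminus\supp(v)}$. For $\varepsilon>0$, the vectors $v\pm\varepsilon e$ have support exactly $A$ and the same $\ell_p$-norm. Since $G\leq F$,
$$g(v)\leq\tfrac12\,g(v+\varepsilon e)+\tfrac12\,g(v-\varepsilon e)\leq F(A)^{1/q}\,\|v+\varepsilon e\|_p .$$
Letting $\varepsilon\to0$ gives condition (a) of Proposition~\ref{prop:main}, and therefore $g\leq\Omega_p$.
\end{proof}

\subsection{Additive penalties}

Additive penalties reduce to multiplicative ones by the rescaling argument of \citet[Section~2]{ob}, which we include for completeness.

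\begin{corollary}[Two-part codes]
Let $p<\infty$, $\mu,\nu>0$ and $\Fl\leq G\leq F$, and set $\gamma=(q\mu)^{1/q}(p\nu)^{1/p}$. Then $\gamma\,\Omega_p$ is the largest convex positively homogeneous function below $w\mapsto\mu\,G(\supp(w))+\nu\,\|w\|_p^p$.
\end{corollary}

\begin{proof}
A positively homogeneous function $g$ lies below this penalty if and only if, for all $w$,
$$g(w)\leq\inf_{\lambda>0}\Big(\frac{\mu}{\lambda}\,G(\supp(w))+\nu\,\lambda^{p-1}\|w\|_p^p\Big).$$
The right-hand side equals $\gamma\,\Theta_G(w)$. This is clear if $w=0$ or $G(\supp(w))=\infty$. Otherwise, apply the inequality $\frac aq+\frac bp\geq a^{1/q}b^{1/p}$ to the positive numbers $a=q\mu\,G(\supp(w))/\lambda$ and $b=p\nu\lambda^{p-1}\|w\|_p^p$; equality holds for the value of $\lambda$ at which $a=b$. Proposition~\ref{prop:frac} concludes the proof.
\end{proof}

\section{Conclusion}

We showed that the relaxation theorem for block-coding follows from two elementary facts. A cover of the support yields a decomposition of the vector, so the latent group Lasso lies below the set-cover penalty. A decomposition expresses the vector as an average of vectors supported on single groups, so no convex lower bound can be larger. Combinatorial envelopes remain useful for describing which features of a set-function survive relaxation, but the theorem itself does not require them.

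\end{document}
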